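# Worst-case splitting depth and mixing time of quantum PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the spectral quantities in Honda's sensitivity analysis of quantum PageRank can be. Suppose that the entries of an $N\times N$ Google matrix are perturbed linearly, at $k$ different relative rates, with $10\le k\le\log_2N$. The largest possible depth of the eigenvalue tree is then $\Theta(2^kN^2)$. It thus reaches order $N^3$, whereas the bound previously stated was $N$. For unweighted webs with $k$ different out-degrees, the worst-case mixing time and reciprocal isolation distance are $\exp(\Theta(2^kN^2\log N))$ for $10\le k\le(1-\varepsilon)\log_2N$. Both reach $\exp(cN^3)$. The results hold for every rational damping factor, uniform teleportation and the standard initial state.

**Key words:** quantum walk, PageRank, reduction process, eigenvalue separation.

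## 1. Introduction

Quantum walks provide ways of ranking the nodes of a network. Szegedy [20] associated a unitary operator with every Markov chain, and Paparo and Martin-Delgado [15] applied this construction to the Google matrix. Numerical experiments suggest that the resulting quantum PageRank is less sensitive to the damping factor than the classical one [16]. Perturbations of Szegedy walks were also studied in [7, 8].

Honda [9] expanded the quantum PageRank in a perturbation parameter. He resolved multiple eigenvalues by iterating Kato's reduction process [10], recorded the outcome in a tree of eigenvalues, and stated that at most $N$ levels are needed for $N$ pages. His convergence radius depends on the isolation distance of the eigenvalues. So does the bound of Aharonov et al. [2] on the mixing time, which he uses. This raises three questions: how deep the tree can be, how close the eigenvalues can be, and whether close eigenvalues really delay the ranking.

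Related questions have been studied for other matrices. The order at which a degeneracy splits is interpreted geometrically in [18]. Quantum walks on dense random graphs mix in polynomial time [6]. For integer matrices with bounded entries, Mahler's inequality [12] separates distinct eigenvalues by $\exp(-O(N^2\log N))$. Symmetric examples with gap $\exp(-cN)$ are given in [17], and non-symmetric ones with gap $\exp(-cN^2)$ in [1].

We show that quantum PageRank goes beyond the quadratic exponent in Mahler's bound. The cause is the square roots in Szegedy's construction. The usual norm estimate for radicals [5] doubles the exponent for each new square root. We prove that this doubling actually occurs, for up to about $\log_2N$ roots. For plain sums of square roots of polynomials, in contrast, the order of vanishing is polynomial in the number of roots [11].

The construction borrows several ideas: signed double covers [3], antiresonance at side-coupled sites [14], the raising of a small root to a high power in Mignotte's polynomials [13], the storage of digits in a dense block [1], and small signed sums of radicals [19]. The main obstacle is teleportation, which couples all pages. We use dangling pages to create a subspace that is decoupled from teleportation but carries a constant share of the initial state.

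Section 2 fixes the notation, and Section 3 describes the model. The theorems are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Terms and notations

A *web* is a directed graph on $N$ pages without loops or multiple links. A page without outgoing links is *dangling*. Every other page gives its links positive weights with sum one. The web is *unweighted* if each page $i$ gives all its $d_i$ links the weight $1/d_i$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_1$ for the $\ell^1$ norm. The standard basis vectors are $e_i$, and $1_A$ is the indicator of a set $A$. Products of vectors are entrywise. The spectrum of a matrix $M$ is $\sigma(M)$. Its *isolation distance* $\operatorname{iso}(M)$ is the least distance between two distinct eigenvalues.

The damping factor is a fixed rational number $\alpha=1-p/q$, with integers $0<p<q$. For $\alpha=0.85$ we have $p=3$ and $q=20$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $p$ and $q$. We always assume that $N$ is sufficiently large.

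We use the following standard facts on square roots.

**(F1)** Let $\mathbb F$ be $\mathbb Q$ or $\mathbb R(\chi)$. If $a\in\mathbb F$ has a square root in $\mathbb F(\sqrt{a_1},\dots,\sqrt{a_l})$, where $a_i\in\mathbb F$, then $a$ is a square of $\mathbb F$ times a product of some of the $a_i$.

**(F2)** Let $\mathbb F_0\subset\dots\subset\mathbb F_h$ be a tower of quadratic extensions, and let $\theta_l\in\mathbb F_l\setminus\mathbb F_{l-1}$. Then the products $\theta_S=\prod_{l\in S}\theta_l$, for $S\subset\{1,\dots,h\}$, are linearly independent over $\mathbb F_0$.

## 3. Background

### 3.1. Google matrix and PageRank

Put $\tau=(1-\alpha)/N$. The Google matrix $G=[g_{ij}]$ has $g_{ij}=1/N$ if $i$ is dangling. Otherwise, $g_{ij}$ equals $\tau$ plus $\alpha$ times the weight of the link $i\to j$, which is zero if the link is absent. The classical PageRank [4] is the stationary distribution of $G$. The power method approaches it at rate $\alpha$ on every web.

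### 3.2. Quantum PageRank

Let $\Psi$ be the isometry given by $\Psi e_j=\sum_i\sqrt{g_{ji}}\,|j,i\rangle$, and let $S_w$ swap the two registers. Define
$$U=S_w(2\Psi\Psi^{\rm T}-I),\qquad T=\Psi^{\rm T}S_w\Psi=\bigl[\sqrt{g_{ij}g_{ji}}\bigr].$$
The matrix $T$ is symmetric, and $\|T\|\le1$. The ranges of $\Psi$ and $S_w\Psi$ span an invariant subspace of $U$. On it, the eigenvalues of $U$ are $\lambda\pm{\rm i}\sqrt{1-\lambda^2}$ with $\lambda\in\sigma(T)$ [15, 20].

With $u=N^{-1/2}(1,\dots,1)^{\rm T}$, the quantum PageRank, its time average and its limit are
$$I_q(i,m)=\sum_j\bigl|\langle j,i|U^{2m}\Psi u\rangle\bigr|^2,\qquad \bar I_q(t)=\frac1t\sum_{m=0}^{t-1}I_q(\cdot,m),\qquad I_\infty=\lim_{t\to\infty}\bar I_q(t).$$

**Remark 3.1.** This is the probability distribution defined in [15]. Formula (3.1) of [9] places the sum over $j$ inside the modulus. Our statements about eigenvalues do not depend on this choice.

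### 3.3. Formulation and settings

A *linear perturbation* is a family $G(\chi)=G+\chi G^{(1)}$ which, for small real $\chi$, consists of Google matrices of webs with the same links. Its *rates* are the distinct nonzero values of $g^{(1)}_{ij}/g_{ij}$.

By Rellich's theorem [10], the eigenvalues of the corresponding matrix $T(\chi)$ form branches $\lambda_h(\chi)$ that are holomorphic at $0$. We define the *depth* as the largest order of vanishing at $0$ of a difference of two non-identical branches. Level $l$ of the tree in [9, Section 5.3] holds the $l$-th Taylor coefficients. The depth is therefore the last level at which that tree branches.

For general analytic perturbations, replacing $\chi$ by $\chi^j$ makes the depth arbitrarily large. This is why we consider linear ones.

## 4. Main results

Put
$$\varepsilon_0=\frac{(\sqrt q-\sqrt p)^2}{32\,p\,(2p+q+2)}.$$
We call a web *unmixed up to time $t_0$* if $\|\bar I_q(t)-I_\infty\|_1\ge\varepsilon_0$ for every integer $1\le t\le t_0$.

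**Theorem 4.1.**

1. *A linear perturbation with at most $k$ rates has depth at most $2^{k-1}N(N-1)$.*
2. *For $10\le k\le\log_2N$, some weighted web has a linear perturbation with at most $k$ rates and depth at least $D=c\,2^kN^2$.*
3. *Some unweighted web has a linear perturbation with depth at least $D=cN^3$.*

*In* 2 *and* 3, *the perturbed web is unmixed up to time $|\chi|^{-D}$ for all sufficiently small real $\chi\ne0$.*

The bound of $N$ levels stated in [9] therefore fails, and no quadratic bound can replace it. The second theorem concerns unweighted webs and has no small parameter.

**Theorem 4.2.**

1. *Every unweighted web with at most $k$ distinct positive out-degrees satisfies*
$$\operatorname{iso}(T)\ge e^{-C2^kN^2\log N},\qquad \|\bar I_q(t)-I_\infty\|_1\le t^{-1}e^{C2^kN^2\log N}.$$
2. *Let $10\le k\le\log_2N$, and put $t_0=\exp\bigl(c\,2^kN^2\log(2N/2^k)\bigr)$. There is an unweighted web $\mathcal W$ with at most $k$ distinct positive out-degrees which has $\operatorname{iso}(T)\le1/t_0$ and is unmixed up to time $t_0$.*
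3. *Exchanging the targets of two links of $\mathcal W$ gives a web $\mathcal W^\circ$ with*
$$\max_{m\le t_0}\|I_q(\cdot,m)-I_q^\circ(\cdot,m)\|_1\le CN^{-1/2},\qquad \|I_\infty-I^\circ_\infty\|_1\ge\varepsilon_0 .$$

Let the *mixing time* be the first time from which $\|\bar I_q(t)-I_\infty\|_1$ stays below $\varepsilon_0$.

**Corollary 4.1.** *Fix $\varepsilon>0$, and let $10\le k\le(1-\varepsilon)\log_2N$. Over unweighted webs with at most $k$ distinct positive out-degrees, the maxima of the mixing time and of $1/\operatorname{iso}(T)$ are both $\exp(\Theta(2^kN^2\log N))$, with constants depending also on $\varepsilon$. For $k=\lfloor\log_2N\rfloor$, both lie between $\exp(cN^3)$ and $\exp(CN^3\log N)$.*

**Remark 4.1.** Without square roots, the factor $2^k$ disappears from the arguments of Subsection 5.1. A symmetric linear pencil has depth at most $N(N-1)/2$, and every unweighted web has $\operatorname{iso}(G)\ge\exp(-CN^2\log N)$. The cubic exponents are thus produced by the quantization.

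## 5. Proofs of Theorems 4.1 and 4.2

We first prove the upper bounds. We then construct webs in which a small number $\eta$ produces an eigenvalue gap of at most $|\eta|^{cN}$, and show that the walk detects this gap. Finally, we make $\eta$ small.

### 5.1. Upper bounds

These are discriminant and norm arguments of the kind used in [5, 12].

*Proof of Theorem 4.1(1).* We may assume that there are exactly $k$ rates $\gamma_1,\dots,\gamma_k$. Put $\varrho_l=\sqrt{1+\gamma_l\chi}$. Each entry of $T(\chi)$ is a constant times a product of at most two factors $\varrho_l$. If the distinct branches $\lambda_1,\dots,\lambda_s$ have multiplicities $m_1,\dots,m_s$, then
$$\Delta=\det\bigl[\operatorname{tr}T(\chi)^{i+j}\bigr]_{i,j=0}^{s-1}=m_1\cdots m_s\prod_{h<h'}(\lambda_h-\lambda_{h'})^2\not\equiv0 .$$
The determinant is a polynomial of degree at most $2N(N-1)$ in the $\varrho_l$.

By (F1), the $2^k$ sign changes of the $\varrho_l$ are field automorphisms. The images of $\Delta$ under them are therefore nonzero, and they are holomorphic at $0$. Their product is even in every $\varrho_l$, so it is a nonzero polynomial in $\chi$ of degree at most $2^kN(N-1)$. Its order at $0$ is at least twice the depth. ∎

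*Proof of Theorem 4.2(1).* Write $r_d=\sqrt{\tau+\alpha/d}$. The entries of $T$ lie in the field $\mathbb F$ generated over $\mathbb Q$ by $\sqrt\tau$, $\sqrt N$ and the $r_d$ for the out-degrees $d$ that occur. Its degree is at most $2^{k+2}$. Every conjugate of $T$ is real symmetric with entries $\pm t_{ij}$, so its spectrum lies in $[-1,1]$.

Put $n_i=qN\max(d_i,1)$ and $\Lambda=\prod_in_i\le(qN^2)^N$. Each $n_ig_{ij}$ is an integer, so $\sqrt{n_in_j}\,t_{ij}$ is an algebraic integer. Hence $P(X)=\Lambda\det(XI-T)$ has algebraic integer coefficients.

Let $\lambda_1,\dots,\lambda_s$ be the distinct roots of $X(X^2-1)P(X)P(-X)$, where $s\le2N+3$. Let $\delta$ be the least distance between them. The polynomial $\Lambda^2\prod_h(X-\lambda_h)$ has coefficients in $\mathbb F$, and they are algebraic integers by Gauss's lemma. Its discriminant $\Delta$ is thus a nonzero algebraic integer of $\mathbb F$. Every conjugate of $\Delta$ has modulus at most $Q=\Lambda^{4s}2^{s^2}$, and $|\Delta|\le\delta^2Q$. Taking the norm gives
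$$1\le\delta^2Q^{2^{k+2}},\qquad\text{so}\qquad \operatorname{iso}(T)\ge\delta\ge e^{-C2^kN^2\log N}.$$

The relevant eigenvalues of $U^2$ are $2\lambda^2-1\pm2{\rm i}\lambda\sqrt{1-\lambda^2}$ with $\lambda\in\sigma(T)$. Take two distinct ones, $\mu$ and $\mu'$. Either their real parts differ, by $2|\lambda-\lambda'||\lambda+\lambda'|\ge2\delta^2$, or they are conjugate and differ by $4|\lambda|\sqrt{1-\lambda^2}\ge4\delta^2$. In both cases,
$$\Bigl|t^{-1}\sum_{m<t}(\mu/\mu')^m\Bigr|\le\frac1{t\delta^2}.$$
Decompose $\Psi u=\sum_\mu\psi_\mu$ into at most $2N$ orthogonal eigenvectors of $U^2$ with distinct eigenvalues. As in [2], the Cauchy–Schwarz inequality yields
$$\|\bar I_q(t)-I_\infty\|_1\le\frac1{t\delta^2}\sum_{\mu\ne\mu'}\|\psi_\mu\|\,\|\psi_{\mu'}\|\le\frac{2N}{t\delta^2}.\qquad∎$$

### 5.2. Construction of the webs

Put $L=\lfloor N/256\rfloor$, $n=\lfloor N/(8(2p+q+2))\rfloor$ and $\kappa_d=\sqrt\tau\,r_d-\tau$. The construction has the following parameters:

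- an integer $h\ge0$ and a power of two $R\ge2$, with $2^hR\le L$;
- distinct integers $D_1,\dots,D_h\in[4,N^{1/4}]$;
- numbers $\epsilon_{vj}\in[-1,1]$, indexed by the leaves $v$ of the tree below and by $1\le j\le L$.

The web consists of four identical *arms* and a common set of dangling *sinks*, numbered $0,1,2,\dots$. To *pad* a page to out-degree $d$ is to link it to the first few sinks until it has $d$ links.

Every page in (b)–(f) has a primed *partner*. Each link $i\to j$ listed there is accompanied by a link $i'\to j'$ of the same weight. Here $j''=j$, and $j'=j$ if $j$ is a sink. Each arm contains the parts (a)–(e).

**(a) Cells.** There are $n$ cells. A cell consists of a set $A$ of $q$ pages, a set $A'$ of $p$ dangling pages, a set $B$ of $p$ pages, and two partners $y,y'$. Its links are
$$A\to B\cup\{y\},\qquad y\to B\cup\{x_*\},\qquad B\to A'\cup\{y'\},\qquad y'\to A'\cup\{x_*'\}.$$
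Every page on the left of an arrow links to every page on its right, and so has out-degree $p+1$.

**(b) Tree.** Take a complete binary tree with root $*$ and $2^hR$ leaves. The root has a page $x_*$. Every other vertex $v$ has two pages $x_v,y_v$ that link to each other. If $w$ is a child of $v$, then $x_v\to y_w$. If $v$ is a right child at depth $l\le h$, we pad $y_v$ to out-degree $D_l$.

For a leaf $v$, let $S(v)$ be the set of depths $l\le h$ at which its ancestor is a right child. Each subset of $\{1,\dots,h\}$ occurs for exactly $R$ leaves.

**(c) Chain.** For $1\le j\le L$, there are pages $x_j,y_j$ that link to each other. We add $x_j\to y_{j+1}$ for $j<L$, together with $x_L\to x_L'$ and $x_L\to a_1$. We pad each $y_j$ to out-degree $2$ and each $x_j$ to out-degree $3$.

**(d) Couplings.** For each leaf $v$, the page $x_v$ has $L+2$ equal shares of weight. One goes to $y_v$, and one to sink $0$. For $1\le j\le L$, share $j$ goes to $y_j$, to $y_j'$ or to sink $j$, according as $\epsilon_{vj}$ is $1$, $-1$ or $0$.

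For other values of $\epsilon_{vj}$, we divide the share between sink $j$ and the page $i\in\{y_j,y'_j\}$ selected by the sign. The division is chosen so that $t_{x_vi}-\tau=|\epsilon_{vj}|\kappa_{L+2}$, which is possible by continuity.

**(e) Comb.** For $1\le j\le L$, there are pages $a_j,b_j$ that link to each other. We add $a_j\to a_{j+1}$ for $j<L$.

**(f) Ring.** For $i=1,2,3$, the page $a_L$ of arm $i$ links to $a_L$ of arm $i+1$. In $\mathcal W^\circ$, the page $a_L$ of arm 4 links to $a_L$ of arm 1. In $\mathcal W$, it links to $a_L'$ of arm 1 instead.

The cells use at most $N/2$ pages, and the other parts at most $64L\le N/4$. All remaining pages are sinks. The two webs differ by exchanging the targets of two links. If all $\epsilon_{vj}\in\{0,\pm1\}$, both are unweighted, with positive out-degrees among
$$1,\ 2,\ 3,\ p+1,\ L+2,\ D_1,\dots,D_h. \tag{5.1}$$

### 5.3. Reduction of $T$

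Let $\varpi_i=N^{-1/2}$ for dangling pages and $\varpi_i=\sqrt\tau$ for the others. The matrix $K=T-\varpi\varpi^{\rm T}$ vanishes on unlinked pairs. For links of weight $1/d_i$, its entries are
$$K_{ij}=\kappa_{d_i}\varpi_i\varpi_j/\tau\quad\text{if only } i\to j,\qquad K_{ij}=r_{d_i}r_{d_j}-\tau\quad\text{if } i\leftrightarrow j .$$
The sizes of $A$ and $A'$ were chosen so that
$$\sum_{i\in A}\varpi_i^2=q\tau=\frac pN=\sum_{i\in A'}\varpi_i^2. \tag{5.2}$$

For each unprimed page $i$ of (b)–(e), we let the same letter denote the unit vector $(e_i-e_{i'})/\sqrt2$. In each arm we add the two unit vectors
$$o=\frac1{\sqrt{2n}}\sum_{\rm cells}\Bigl(\frac{1_A}{\sqrt q}-\frac{1_{A'}}{\sqrt p}\Bigr),\qquad y_*=\frac1{\sqrt{2n}}\sum_{\rm cells}(e_y-e_{y'}).$$
Let $\mathcal O$ be the span of all these vectors. We regard it as the space of one arm tensored with $\mathbb R^4$.

Let $\mathcal E$ be the space of vectors that agree on partners and are proportional to $\varpi$ on the set $A\cup A'$ of each cell. Then $\varpi\in\mathcal E$, and $\mathcal E\perp\mathcal O$ by (5.2).

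**Lemma 5.1.** *The spaces $\mathcal E$ and $\mathcal O$ are invariant under $T$, and $T|_{\mathcal E}$ is the same for both webs. Moreover,*
$$T|_{\mathcal O}=H\otimes I+\kappa_2\,a_La_L^{\rm T}\otimes\Gamma .$$
*For $\mathcal W^\circ$, the matrix $\Gamma$ is the adjacency matrix of the 4-cycle. For $\mathcal W$, its entries $\Gamma_{14}=\Gamma_{41}$ are changed to $-1$. The symmetric matrix $H$ has the following entries and no others.*

| Position | Entry |
|---|---|
| $(o,y_*)$ | $\sqrt q\,\kappa_{p+1}$ |
| $(y_*,x_*)$ | $\beta_*=\sqrt n\,\kappa_{p+1}$ |
| $(y_v,x_v)$, for $v\ne*$ in the tree or chain | $\beta_v=r_dr_{d'}-\tau$, where $d,d'$ are the two out-degrees |
| $(x_v,y_w)$, along an edge of the tree or chain | $\kappa_2$ if $v=*$, and $\kappa_3$ otherwise |
| $(x_v,y_j)$, for a leaf $v$ | $\epsilon_{vj}\kappa_{L+2}$ |
| $(x_L,x_L)$ and $(x_L,a_1)$ | $-\alpha/3$ and $\kappa_3$ |
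| $(a_j,a_{j+1})$ and $(a_j,b_j)$ | $\kappa_2$ and $\beta=r_1r_2-\tau$ |

*Proof.* The matrix $\varpi\varpi^{\rm T}$ preserves $\mathcal E$ and annihilates $\mathcal O$, so it suffices to consider $K$. For a page $i$ of a cell and any vector $X$,
$$(KX)_i/\varpi_i=(\kappa_{p+1}/\tau)\sum_j\varpi_jX_j,$$
where $j$ runs over the pages linked with $i$ in either direction. These neighbours are:

- $B\cup\{y\}$ for $i\in A$, and $B\cup\{y'\}$ for $i\in A'$;
- $A\cup B\cup\{x_*\}$ for $i=y$, and $A'\cup B\cup\{x_*'\}$ for $i=y'$;
- $A\cup A'\cup\{y,y'\}$ for $i\in B$.

By (5.2), the conditions defining $\mathcal E$ are preserved on the cells. The same lists give $Ko=\sqrt q\,\kappa_{p+1}y_*$ and $Ky_*=\sqrt q\,\kappa_{p+1}o+\sqrt n\,\kappa_{p+1}x_*$.

All other entries of $K$ are unchanged when partners are exchanged. A link to a primed page changes the sign of the corresponding entry on $\mathcal O$ and makes no difference on $\mathcal E$. Links to sinks cancel on $\mathcal O$. ∎

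Let $M=[H(y_w,x_v)]_{w,v}$, where $v,w$ run over the tree and the chain. It is triangular, with diagonal entries $\beta_v$. Hence there is a unique vector $\phi\in o+\operatorname{span}\{x_v\}$ such that $H\phi$ vanishes at every $y_w$. We define
$$\eta=\phi(x_L).$$
The coordinates of $\phi$ satisfy $\phi(x_*)=-\sqrt{q/n}$ and, for $w\ne *$,
$$\phi(x_w)=-\beta_w^{-1}\sum_{v\ne w}H(y_w,x_v)\,\phi(x_v).$$
Solving this recursion gives
$$\eta=\eta_0\sum_{v\ {\rm leaf}}\ \sum_{j=1}^L\epsilon_{vj}\,\theta_{S(v)}\,\xi^{L-j},\qquad \theta_l=\frac{r_1r_3-\tau}{r_{D_l}r_3-\tau},\qquad \xi=\frac{-\kappa_3}{r_2r_3-\tau}. \tag{5.3}$$
The factor $\eta_0$ is nonzero and does not depend on the $\epsilon_{vj}$.

For $\nu\in\{-\sqrt2,\sqrt2,2\}$, put $H_\nu=H+\nu\kappa_2a_La_L^{\rm T}$. Then
$$H_\nu\phi=\eta\,\bigl(-\tfrac\alpha3x_L+\kappa_3a_1\bigr),\qquad\|H_\nu\phi\|\le|\eta|. \tag{5.4}$$
Let $H_\nu'$ be $H_\nu$ with the row and column of $o$ removed.

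**Lemma 5.2.** *We have $\|\phi-o\|=O(N^{-1/2})$ and $\|(H'_\nu)^{-1}\|=O(N^2)$.*

*Proof.* We have $\kappa_d=O((dN)^{-1/2})$. The entry $\beta_v$ is at least $c$ at the root and on the chain, at least $cN^{-1/2}$ at the leaves, and at least $cN^{-1/8}$ elsewhere.

Give a step $v\to w$ the weight $|H(y_w,x_v)|/\beta_w$. The steps leaving $v$ have total weight $O(1)$ if $v$ is a leaf or the parent of a leaf, and at most $1/2$ otherwise. A path crosses these two levels at most once. The paths starting from any vertex therefore have total weight $O(1)$.

It follows that column $v$ of $M^{-1}$ has $\ell^1$ norm $O(1/\beta_v)$. For $v=*$, this gives the first claim. It also gives $\|M^{-1}\|=O(N)$.

A system $H_\nu'f=e$ can now be solved in four stages. The rows $b_j$ determine the $f(a_j)$. The rows $y_v$ determine the $f(x_v)$ through $M^{-1}$. The rows $x_v$ then determine the $f(y_v)$ through $(M^{\rm T})^{-1}$. Finally, the rows $a_j$ determine the $f(b_j)$. Since $\beta\ge c$, we obtain $\|f\|=O(N^2)\|e\|$. ∎

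### 5.4. Splitting of the eigenvalues

**Lemma 5.3.** *Assume $0<|\eta|\le N^{-4}$. Each $H_\nu$ has an eigenvalue $E_\nu$ with $0<|E_\nu|\le|\eta|$ and a unit eigenvector $f_\nu=o+O(N^{-1/2})$. For $\nu\ne\nu'$,*
$$0<|E_\nu-E_{\nu'}|\le|E_\nu E_{\nu'}|^L\le|\eta|^{2L}. \tag{5.5}$$

*Proof.* By Lemma 5.2 and Cauchy interlacing, $H_\nu$ has at most one eigenvalue in $(-N^{-3},N^{-3})$, counted with multiplicity. By (5.4) and $\|\phi\|\ge1$, it has an eigenvalue $E=E_\nu$ with $|E|\le|\eta|$. The component of $\phi$ orthogonal to the eigenvector $f=f_\nu$ has norm at most $N^3|\eta|\le1/N$. With a suitable choice of sign, $f=o+O(N^{-1/2})$.

*The eigenvalue is nonzero.* Suppose $E=0$. The rows $b_j$ give $f(a_j)=0$, and the rows $y_v$ give $f(x_L)=f(o)\eta$. Then (5.4) yields $0=\langle f,H_\nu\phi\rangle=-\frac\alpha3\eta^2f(o)$, a contradiction.

*The eigenvector decays along the comb.* Row $b_j$ gives $f(b_j)=\beta f(a_j)/E$. Row $a_j$ then reads
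$$(E-\beta^2/E)\,f(a_j)=\kappa_2f(a_{j-1})+\kappa_2f(a_{j+1}). \tag{5.6}$$
For $j=1$, the first term on the right is replaced by $\kappa_3f(x_L)$. For $j=L$, the second is replaced by $\nu\kappa_2f(a_L)$.

Put $m_0=1$ and $m_j=\max_{i\ge j}|f(a_i)|$. As $\beta\ge c$ and $\kappa_2,\kappa_3=O(N^{-1/2})$, equation (5.6) gives $m_j\le|E|\,m_{j-1}$. Hence $|f(a_L)|\le|E|^L$.

*The eigenvector does not vanish at the end.* Suppose $f(a_L)=0$. Reading (5.6) backwards shows that $f$ vanishes on the comb and at $x_L$. Reversing the signs of all the $f(y_v)$, including $f(y_*)$, then gives an eigenvector with eigenvalue $-E\ne E$. This contradicts the uniqueness established above.

Finally, the symmetry of the matrices gives
$$(E_\nu-E_{\nu'})\langle f_\nu,f_{\nu'}\rangle=(\nu-\nu')\,\kappa_2\,f_\nu(a_L)f_{\nu'}(a_L).$$
Since $\langle f_\nu,f_{\nu'}\rangle=1+O(N^{-1/2})$, this proves (5.5). ∎

For $\mathcal W$ we have $\Gamma^2=2I$. The vector $\mathbf 1=(1,1,1,1)$ is the sum of
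$$\mathbf 1_\pm=\tfrac12\,(1,\ 1\pm\sqrt2,\ 1\pm\sqrt2,\ 1),\qquad\text{with}\quad\Gamma\mathbf 1_\pm=\pm\sqrt2\,\mathbf 1_\pm .$$
Thus $E_{\sqrt2}$ and $E_{-\sqrt2}$ are eigenvalues of $T$, with eigenvectors $f_{\pm\sqrt2}\otimes\mathbf 1_\pm$. For $\mathcal W^\circ$, the vector $f_2\otimes\mathbf 1$ is an eigenvector with eigenvalue $E_2$.

### 5.5. Effect on the quantum PageRank

**Lemma 5.4.** *Assume $0<|\eta|\le N^{-4}$. Then $\mathcal W$ is unmixed up to time $|\eta|^{-L}$, and*
$$\max_{m\le|\eta|^{-L}}\|I_q(\cdot,m)-I^\circ_q(\cdot,m)\|_1=O(N^{-1/2}),\qquad\|I_\infty-I_\infty^\circ\|_1\ge\varepsilon_0 .$$

*Proof.* *Step 1: the state at time $m$.* Let $\mathcal U_l$ be the Chebyshev polynomials of the second kind, with $\mathcal U_{-1}=0$ and $\mathcal U_{-2}=-1$. The identities $U\Psi=S_w\Psi$ and $US_w\Psi=2S_w\Psi T-\Psi$ give, by induction,
$$U^{2m}\Psi=S_w\Psi\,\mathcal U_{2m-1}(T)-\Psi\,\mathcal U_{2m-2}(T).$$
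We also have
$$\mathcal U_{2m-1}(\sin\omega)=(-1)^{m+1}\frac{\sin2m\omega}{\cos\omega},\qquad \mathcal U_{2m-2}(\sin\omega)=(-1)^{m+1}\frac{\cos(2m-1)\omega}{\cos\omega}.$$

The initial vector decomposes as $u=u_e+\rho\,o\otimes\mathbf 1$, where $u_e\in\mathcal E$ and
$$\rho=(\sqrt q-\sqrt p)\sqrt{n/(2N)},\qquad \rho^2=2p\,\varepsilon_0+O(1/N).$$
In $\mathcal W$, replace $o\otimes\mathbf 1$ by $\sum_\pm f_{\pm\sqrt2}\otimes\mathbf 1_\pm$. By unitarity, this changes the state by $O(N^{-1/2})$ at all times. Put $\omega_\pm=\arcsin E_{\pm\sqrt2}$. Uniformly in $m$, we obtain
$$U^{2m}\Psi u=S_w\Psi(X_e+X_o)-\Psi(Y_e+Y_o)+O(N^{-1/2}), \tag{5.7}$$
where $X_e=\mathcal U_{2m-1}(T)u_e$, $Y_e=\mathcal U_{2m-2}(T)u_e$, and
$$X_o=(-1)^{m+1}\rho\sum_\pm\sin(2m\omega_\pm)\,o\otimes\mathbf 1_\pm,\qquad Y_o=(-1)^{m+1}\rho\sum_\pm\cos(2m\omega_\pm)\,o\otimes\mathbf 1_\pm .$$
The same formula holds in $\mathcal W^\circ$, with the same $X_e,Y_e\in\mathcal E$, and with $\omega^\circ=\arcsin E_2$ in place of both $\omega_\pm$.

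A state $S_w\Psi X-\Psi Y$ assigns to page $i$ the mass
$$\Pi_i(X,Y)=X_i^2+\sum_jg_{ji}Y_j^2-2X_i(TY)_i. \tag{5.8}$$
The error in (5.7) changes these masses by $O(N^{-1/2})$ in $\ell^1$. If $Y$ agrees on $a_L$ and $a_L'$ in every arm, then (5.8) has the same value in both webs.

*Step 2: finite times.* Let $m\le|\eta|^{-L}$. By (5.5), $m|\omega_\pm-\omega^\circ|=O(|\eta|^L)$. We may therefore use the same $X_o,Y_o$ in (5.7) for both webs. This proves the first displayed estimate of the lemma.

*Step 3: the limit.* Let $\zeta=(-1,1,1,-1)$. Define a vector $z$ as follows. In every cell of arm $i$, it equals $\zeta_i$ on $A\cup A'\cup B$ and $-p\zeta_i$ on $y$ and $y'$. It vanishes outside the cells.

We have $\sum_iz_i=0$ and $\max_i|z_i|=p$. Multiplication by $z$ preserves $\mathcal E$ and $\mathcal O$. Moreover, $Gz$ vanishes on every $A\cup A'$, because $A'$ is dangling and $z$ sums to zero over $B\cup\{y\}$. By (5.8),
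$$\sum_iz_i\Pi_i(X,Y)=\langle X,zX\rangle+\langle Y,(Gz)Y\rangle-2\langle zX,TY\rangle .$$

Insert $X=X_e+X_o$ and $Y=Y_e+Y_o$. All mixed terms vanish, since $\mathcal E\perp\mathcal O$ and $(Gz)Y_o=0$. We also have $\langle zX_o,TY_o\rangle=0$, since $To$ is a multiple of $y_*$.

Rotation by two arms is an automorphism of $\mathcal W^\circ$ that fixes $u$ and $u_e$ and sends $z$ to $-z$. Hence
$$\langle z,I_q^\circ(\cdot,m)\rangle=0\quad\text{for all } m. \tag{5.9}$$
For the same reason, $\sum_iz_i\Pi_i(X_e,Y_e)=0$ in $\mathcal W^\circ$, and therefore also in $\mathcal W$.

Only $\langle X_o,zX_o\rangle$ remains. We compute $\langle\mathbf 1_\pm,\zeta\mathbf 1_\pm\rangle=1\pm\sqrt2$ and $\langle\mathbf 1_+,\zeta\mathbf 1_-\rangle=-1$. With $s_\pm=\sin2m\omega_\pm$, this gives
$$\langle z,I_q(\cdot,m)\rangle=\rho^2\bigl[(1+\sqrt2)s_+^2+(1-\sqrt2)s_-^2-2s_+s_-\bigr]+O(N^{-1/2}).$$

By Lemma 5.3, the small angles $\omega_\pm$ are nonzero and distinct. They are not opposite, because (5.5) would then give $2|E_{\sqrt2}|\le|E_{\sqrt2}|^{2L}$. Thus $s_\pm^2$ have mean $1/2$, and $s_+s_-$ has mean $0$. We conclude that
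$$\langle z,I_\infty\rangle=2p\,\varepsilon_0+O(N^{-1/2}).$$
On the other hand, (5.9) gives $\langle z,I^\circ_\infty\rangle=0$. Together with Step 2, it also gives $\langle z,\bar I_q(t)\rangle=O(N^{-1/2})$ for $t\le|\eta|^{-L}$. As $\max_i|z_i|=p$, the two remaining claims follow. ∎

**Remark 5.1.** Below we change the link weights of the pages $y_v$ with $v\ne*$, or of the leaf pages $x_v$. The changes are identical on partners and in all four arms. They alter only the entries $\beta_v$ and $(x_v,y_j)$ in Lemma 5.1. For fixed $N$ and sufficiently small changes, Lemma 5.2 persists by continuity. Lemmas 5.3 and 5.4 then hold with the same proofs.

### 5.6. Lower bounds for the depth

Suppose that a linear perturbation as in Remark 5.1 makes $\eta(\chi)$ vanish at $0$ to a finite order $J\ge1$. Lemmas 5.3 and 5.4 then apply for all small real $\chi\ne0$.

There are finitely many branches, so one fixed pair of them represents $E_{\pm\sqrt2}$ along a sequence $\chi\to0$. By (5.5), these two branches are not identical, and their difference vanishes to order at least $2LJ$. By Lemma 5.4, the web is unmixed up to time $|\chi|^{-LJ/2}$ for small $\chi\ne 0$. It remains to make $J$ large.

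*Proof of Theorem 4.1(2).* Take $h=k-10$, $R=2$ and $D_l=l+3$. Then $2^hR\le N/512\le L$.

Consider each padded page $y_v$ of the tree or chain, with out-degree $d\in\{2,D_1,\dots,D_h\}$. Multiply the entries of $G$ on its $d-1$ links to sinks by $1-\chi$. Multiply the entry on its link to $x_v$ by $1+(d-1)\chi$. This preserves the row sums and uses $h+2\le k$ rates.

Formula (5.3) now holds with a holomorphic nonvanishing $\eta_0(\chi)$ and
$$\theta_l(\chi)=\frac{r_1r_3-\tau}{r_{D_l}r_3\sqrt{1+(D_l-1)\chi}-\tau},\qquad \xi(\chi)=\frac{-\kappa_3}{r_2r_3\sqrt{1+\chi}-\tau}.$$
By (F1) and (F2), the $\theta_S$ are linearly independent over $\mathbb F_0=\mathbb R(\chi,\sqrt{1+\chi})$. The function $\xi\in\mathbb F_0$ is not constant. Hence the $2^hL$ functions $\theta_S\,\xi^{L-j}$ are linearly independent over $\mathbb R$.

Some nontrivial real combination of them has its first $2^hL-1$ Taylor coefficients equal to zero. Scale its coefficients into $[-1,1]$ and use them as the $\epsilon_{vj}$, with $S=S(v)$. Then $2^hL-1\le J<\infty$, so $LJ/2\ge c\,2^kN^2$. ∎

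*Proof of Theorem 4.1(3).* Take $h=0$, and let $R$ be the largest power of two not exceeding $L$. Put $\epsilon_{vj}=1$ on half of the leaves and $\epsilon_{vj}=-1$ on the other half. The web is unweighted.

Let $J_0=RL/2$, and let $\Omega$ be a product of $J_0$ pairwise disjoint open subintervals of $(1,2)$. For $\gamma=(\gamma_{vj})\in\Omega$, define
$$F_\gamma(\chi)=\sum_{v=1}^{R/2}\sum_{j=1}^L\xi^{L-j}\sqrt{1+\gamma_{vj}\chi}.$$
The Taylor coefficients of orders $1,\dots,J_0-1$ define a continuous map $\Omega\to\mathbb R^{J_0-1}$. By invariance of domain, it takes the same value at two points $\gamma\ne\gamma'$. The constant terms agree too, so $F_\gamma-F_{\gamma'}=O(\chi^{J_0})$. This difference is not identically zero, because the functions $\sqrt{1+a\chi}$ with distinct $a$ are linearly independent and the intervals are disjoint.

On the first half of the leaves, multiply the entry of $G$ on coupling $(v,j)$ by $1+\gamma_{vj}\chi$. On the second half, use $1+\gamma'_{vj}\chi$. Restore each row sum on the link to sink $0$. By the recursion leading to (5.3), $\eta(\chi)$ is a nonzero constant times $F_\gamma-F_{\gamma'}$. Thus $J_0\le J<\infty$, and $LJ/2\ge L^3/8\ge cN^3$. ∎

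### 5.7. Lower bounds for unweighted webs

*Proof of Theorem 4.2(2) and (3).* Take $h=k-10$. Let $R$ be the largest power of two not exceeding $\min(N^{1/4},2N/2^k)$. Then
$$R\ge2,\qquad 2^hR\le L,\qquad \log R\ge\tfrac18\log(2N/2^k).$$

We first choose the $D_l$. Recall that
$$\tau=\frac p{qN},\qquad r_d^2=\frac{pd+(q-p)N}{qNd}.$$
Given $D_1,\dots,D_{l-1}$, choose a prime $D_l\le N^{1/4}$ that divides none of
$$p,\quad q-p,\quad qN,\quad d,\quad pd+(q-p)N\qquad(d\in\{1,2,3,D_1,\dots,D_{l-1}\}).$$
This is possible because only $O(\log^2N)$ primes are excluded.

The $D_l$-adic valuation of $r_{D_l}^2$ is $-1$, while those of $\tau$ and of the earlier $r_d^2$ are $0$. By (F1), the fields
$$\mathbb F_0=\mathbb Q(\sqrt\tau,r_1,r_2,r_3),\qquad\mathbb F_l=\mathbb F_{l-1}(r_{D_l})$$
form a tower of quadratic extensions. In (5.3) we have $\xi\in\mathbb F_0$ and $\theta_l\in\mathbb F_l\setminus\mathbb F_{l-1}$.

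Each set $S$ occurs for $R$ leaves. Any array of integers $m_{Sj}\in[-R,R]$ is therefore realized by some choice of $\epsilon_{vj}\in\{0,\pm1\}$, in the sense that
$$\eta=\eta(m)=\eta_0\sum_S\theta_S\sum_{j=1}^Lm_{Sj}\,\xi^{L-j}.$$
If $\eta(m)=0$, then every inner sum vanishes by (F2). Since $\xi\ne0$ and $R|\xi|=O(N^{-1/4})$, the nonzero term of lowest degree in an inner sum would exceed all the others together. Hence $\eta(m)=0$ only for $m=0$.

Put $J=2^hL$. The $(R+1)^J$ arrays with entries in $\{0,\dots,R\}$ give distinct values of $\eta$. These lie in $[-1,1]$ by Lemma 5.2. Take the two closest values, and let $m$ be the difference of their arrays. Since $J\ge2R$,
$$0<|\eta(m)|\le\frac2{(R+1)^J-1}\le R^{-J}\le N^{-4}.$$

The corresponding webs are unweighted. By (5.1), they have at most $h+5\le k$ distinct positive out-degrees. Furthermore,
$$|\eta|^{-L}\ge\exp\bigl(2^{k-10}L^2\log R\bigr)\ge\exp\bigl(c\,2^kN^2\log(2N/2^k)\bigr).$$
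Lemma 5.3 gives the bound on $\operatorname{iso}(T)$, and Lemma 5.4 gives the other assertions. ∎

## 6. Conclusion

We found the worst-case order of the depth of the eigenvalue tree for up to $\log_2N$ perturbation rates. We also found the worst-case order of the logarithms of the isolation distance and the mixing time for up to $(1-\varepsilon)\log_2N$ out-degrees. In each case the order is proportional to $2^k$. As a result, the reduction process can need $cN^3$ levels, and an exchange of two links can move the limiting quantum PageRank by a constant while having almost no effect for $\exp(cN^3)$ steps.

For $k$ well above $\log_2N$, our lower bounds stay cubic while the upper bounds keep growing. We do not know whether the depth and the logarithm of the mixing time are bounded by a polynomial in $N$ for all $k$.
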